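# Seeing by Smell: When Scalar-Field Robots Can Simulate Visual Robots

Claude

*Autonomous unpublished manuscript*

> **Abstract**: In the grid model of Wareham and Vardy, a finite-state robot either sees the squares around it or senses sums of fields that decay linearly with Manhattan distance. We ask whether the second kind of robot can do the work of the first in the same environment, however densely the sources are packed. We assume exact readings, detectable walls, no erasing, and a separate field-quantity for each of at least two non-blank square types. A single robot that starts in a sufficiently large blank patch can always do so; the patch radius and the slowdown are linear in the visual radius and the field range. From an arbitrary start in a sufficiently large grid, the answer depends on the arithmetic of the ranges (source-value divided by decay). We determine all exceptional ranges: they are 4/3, 3/2, 2, 7/3, 12/5, 5/2, 8/3, 3, 17/5, …, and form five explicit families. If no range is exceptional, a polynomial start-up period suffices. If some range is exceptional, there is a one-step visual task that no scalar-field robot can perform in any amount of time. The positive results extend to teams whose members keep away from walls and do not look at one another.

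## 1 Introduction

> "Go thrust him out at gates, and let him smell
> His way to Dover."
> — William Shakespeare, *King Lear*, III.7

An eye reports nearby objects separately, whereas a nose reports a sum. Wareham and Vardy [1] compared these two ways of sensing for finite-state robots on grids, and found that verification and design problems have much the same complexity under both. Their main technical obstacle was *interference*: overlapping fields of the same quantity can hide where their sources are. Their reductions avoid it by moving sources apart or by building special environments.

This leaves a more basic comparison open. Suppose that the environment is given and cannot be spread out. **Can a robot that smells do whatever a robot that sees can do?**

Consider a field with source-value 4 and decay 3. If sources occupy the black squares of an infinite chessboard, the reading is 4 everywhere. The same holds if they occupy the white squares. It turns out that no ambiguous pair of patterns exists for source-value 5 and decay 3, that one exists for source-value 17 and decay 5, and that none exists for source-value 18 and decay 5. We explain this behaviour for all ranges and show what it costs a robot.

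### 1.1 Previous Work

It is observed in [1] that the two senses are interchangeable for a single robot of visual radius zero when each field is confined to its own square. That paper gives no general simulation for overlapping fields.

Recovering a binary pattern from sliding-window sums has been studied for rectangular windows [2], and patterns with constant sums have been studied for diamond windows [3]. The algebraic method of Kari and Szabados [4] shows that many such constraints force periodicity; see [5] for Manhattan balls. Geravker and Puzynina [6] prove periodicity for suitable convex windows by growing a polygon of zeros one layer at a time. Our Lemma 4 uses the same idea, with weights, an explicit linear size bound, and walls.

The closest general result is due to Austin and appears in Greenfeld and Tao [7, Theorem 1.3]. It says that a finitely supported integer filter annihilates a nonzero bounded integer configuration exactly when its Fourier transform vanishes at a character of finite order. Greenfeld and Tao show that this condition is decidable, so any one rational range could already be tested. We solve the problem for all real ranges at once, and bound by a polynomial the window needed for decoding.

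Our proofs borrow the Frobenius dilation argument (see [4, 7]), the use of resultants of annihilators [8], the divided-difference form of the $\ell^1$ Fejér kernel [9], and standard devices for sums of roots of unity [10, 11].

### 1.2 Summary of Results

In the model of Section 2, we prove three groups of results.

1. **Determining sources.** A field on the infinite grid determines its sources unless its range is one of the *resonant* ranges in Table 1. At every other range, a window of polynomial radius determines its central square.
2. **Single robots.** From a large enough blank patch, smell simulates sight at every range. From arbitrary starts in large grids, it does so if and only if no range is resonant.
3. **Teams.** The simulations extend to teams that keep away from walls and whose members do not look at one another. The second restriction cannot be dropped.

### 1.3 Organization of Paper

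Section 2 defines the model and Section 3 states the results. Sections 4 and 5 discuss their meaning and what remains open. All proofs are in the appendix.

## 2 Formalizing the Simulation of Sight by Smell

Write $|p|$ for the Manhattan norm, $B_D(p)$ for the ball of radius $D$ about $p$, and $B_D=B_D(0)$.

- **Environments.** An environment assigns to each square of a rectangle $G\subset\mathbb Z^2$ either the type *blank* or one of the types $e_1,\dots,e_N$, where $N\ge2$.

- **Fields.** Blank squares emit nothing. A square of type $e_i$ holds a point-field of the $i$th field-quantity. Its decay is positive, and its **range** $\rho_i$ is its source-value divided by its decay. As in the constructions of [1], a field stops when it reaches zero. After rescaling, the $i$th reading at $p$ is
$$(k_{\rho_i}*\chi_i)(p)=\sum_q k_{\rho_i}(p-q)\chi_i(q),\qquad k_\rho(p)=\max(0,\rho-|p|),$$
where $\chi_i$ is the indicator of the squares of type $e_i$. Four edge-fields of range 1, with their own quantities, tell a robot which walls it is touching.

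- **Robots.** A robot is a deterministic finite-state machine. In one step it may write a non-blank type on a square within distance 1, and may move to an adjacent square. It cannot make a square blank. A **visual** robot sees the square types, walls and robots within distance $r$. A **scalar-field** robot compares the readings at its square with constants or with the readings at adjacent squares. Readings take finitely many values, so such a robot can identify them exactly.

- **Teams.** Members move synchronously. No two may end a step on the same square or write on the same square in one step. A robot may enter a square that is being vacated, and does not hide the square beneath it. All robots emit one further quantity, with source-value 1 and decay 0.5.

We prove positive results for a strict notion of simulation and the main negative result for a lenient one.

**Definition 1.** A scalar-field robot $R'$ **simulates** a visual robot $R$ with *start-up* $s$ and *slowdown* $c$ if, from the same start,

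1. $R'$ writes only in steps $s+c,\ s+2c,\dots$; and
2. for every $t\ge0$, the position and environment of $R'$ after $s+ct$ steps are those of $R$ after $t$ steps.

The definition for teams is the same.

**Definition 2.** $R'$ **matches** $R$ if, whenever the environment under $R$ eventually stops changing, the environment under $R'$ does too, with the same outcome.

Simulation implies matching. Matching allows unlimited time and the use of non-blank squares as scratch space.

## 3 Results

### 3.1 Determining Sources from Fields

Write $\rho=n+\theta$, where $n=\lceil\rho\rceil-1$ and $0<\theta\le1$. Call $\rho$ **resonant** if $\rho>1$ and it satisfies a row of Table 1.

**Table 1.** The resonant ranges.

| Family | Condition |
|---|---|
| I | $2\rho$ is an integer |
| II | $\rho\equiv\pm\frac73,\ \pm\frac{17}5$ or $\pm\frac{17}4\pmod{12}$ |
| III | $\theta=\frac n{2n+1}$ |
| IV | $n$ is even and $\theta=\frac n{n+1}$ |
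| V | $\theta=\frac{2n}{3n+3},\ \frac{n-2}{2n+1}$ or $\frac{n-2}{3n}$, according as $n\equiv0,1$ or $2\pmod3$ |

Each interval $(n,n+1]$ contains at most six resonant ranges. Those up to 5 are
$$\tfrac43,\ \tfrac32,\ 2,\ \tfrac73,\ \tfrac{12}5,\ \tfrac52,\ \tfrac83,\ 3,\ \tfrac{17}5,\ \tfrac{24}7,\ \tfrac72,\ 4,\ \tfrac{38}9,\ \tfrac{17}4,\ \tfrac{40}9,\ \tfrac92,\ \tfrac{24}5,\ 5 .$$

**Result A.1:** Let $\rho>0$ be real. There are two different sets of range-$\rho$ sources in $\mathbb Z^2$ with the same readings everywhere if and only if $\rho$ is resonant. In that case the sets can be taken disjoint and periodic in both directions.

Periodic ambiguities correspond to zeros of the Fourier transform of $k_\rho$ at rational angles. Off the diagonal, we find these zeros by comparing the sizes of Galois conjugates, which gives Families I and II. On the diagonal, they come from an eight-term sum of roots of unity, which gives the other families.

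**Result A.2:** There is an absolute constant $C$ such that, if $\rho$ is not resonant and $W=\lceil\rho\rceil^C$, the readings on $B_W(p)$ determine whether $p$ is a source.

### 3.2 Simulating a Single Robot

Fix an integer $C$ as in Result A.2, and put
$$\rho_{\max}=\max_i\rho_i,\qquad D=\max(r,\,3\lceil\rho_{\max}\rceil),\qquad L=D+\lceil\rho_{\max}\rceil^C.$$
In the next two results, the simulating robot depends only on $R$ and the field types. It does not depend on the grid.

**Result B.1:** For any ranges and any visual robot $R$ of radius $r$, some scalar-field robot simulates $R$ from every start that has no non-blank square within distance $D$. The start-up is zero and the slowdown is $O(ND)$.

The robot carries a map of the ball of radius $D$ around it. Two rings of readings for each quantity extend this map by one layer, even at resonant ranges. Thus a robot that once knows its surroundings never loses track of them. The remaining question is whether it can acquire a first map.

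**Result B.2:** If no $\rho_i$ is resonant, then for any visual robot $R$ of radius $r$, some scalar-field robot simulates $R$ from every start in every environment whose sides are at least $2L+1$. The start-up is $O(NL^2)$ and the slowdown is $O(ND)$.

**Result B.3:** If some $\rho_i$ is resonant, there is a visual robot $R$ of radius 0, active for only one step, such that every scalar-field robot fails to match $R$ in arbitrarily large square grids.

The task in Result B.3 is to change the type of the starting square if that type is $e_i$. Inside an ambiguous pattern, a scalar-field robot cannot safely write anywhere. If it walks out of the pattern, it forgets where it started.

### 3.3 Simulating a Team

Call a visual team **stigmergic** if its controllers never test for other robots, so that members interact only through what they write.

**Result C.1:** Consider a stigmergic team of any size, with visual radius $r$, such that the ball of radius $D+2$ about each member always lies in $G$. Suppose that either

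1. every member starts with no non-blank square within distance $D$; or
2. no range is resonant, and the ball of radius $L$ about each starting square lies in $G$.

Then the team can be simulated controller by controller, with the bounds of Result B.1 or Result B.2, respectively.

**Result C.2:** For any ranges, there is a non-stigmergic visual controller of radius 1 such that no single scalar-field controller simulates all its homogeneous teams with fixed start-up and slowdown. This holds even in blank environments far from walls.

## 4 Discussion

### 4.1 Implications for the Defined Model

By Result B.1, interference does not limit what a single robot can do from a blank patch, and sources need not be spaced apart. The simulation uses only value sensing.

From arbitrary starts, the choice of field matters. The standard field of [1], with source-value 1 and decay 0.5, is resonant. So are its long-range point-fields, which have integer source-value and decay 1. Every sufficiently small nonzero change in these decays removes the resonance. Resonance at range 2 also underlies Result C.2, a two-dimensional counterpart of the difficulty in detecting adjacent robots that is described in [1].

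Some size condition is needed in Result B.2. If a range exceeds the diameter of $G$, then two sources on one diagonal of a rectangle give the same readings in $G$ as two sources on the other diagonal.

### 4.2 Implications for Real-World Robotics

Table 1 depends on exact linear decay. Result B.1 does not: its proof works for any field of bounded range that depends only on Manhattan distance and decreases strictly until it reaches zero.

All of our simulations assume exact readings. They are economical in time but not in states. For example, the construction for Result B.1 multiplies the number of states by $N^{O(D^2)}$.

## 5 Conclusions and Future Work

We have determined, for all real ranges, when a single scalar-field robot can replace a visual one in large grids. Three questions remain. Can the window in Result A.2 be made linear in the range? What are the resonant ranges in three dimensions? Which visual teams whose members watch one another can be simulated?

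## Appendix: Proofs of Results

Throughout, $\rho=n+\theta$ as in Section 3.1, so that
$$k_\rho=(1-\theta)k_n+\theta k_{n+1}=k_n+\theta\,1_{B_n}.$$

### Proofs for Determining Sources from Fields

Results A.1 and A.2 are trivial for $\rho\le1$, so assume $n\ge1$. Put
$$K_\rho(a,b)=\sum_{x,y}k_\rho(x,y)e^{\mathrm i(ax+by)},$$
which depends only on $\cos a$ and $\cos b$. An angle $a$ is *rational* if $e^{\mathrm ia}$ is a root of unity, and its *order* is the order of that root.

For an integer $j$, let $g_j(a)=\cot(a/2)\sin ja$. This is an integer polynomial in $\cos a$. Define $g_\rho$ for all real $\rho$ by linear interpolation in the subscript.

**Lemma 1** (cf. [9]). $(\cos a-\cos b)K_\rho(a,b)=g_\rho(a)-g_\rho(b)$.

**Proof:** Let $Q_a=1-2T\cos a+T^2$. We have $\sum_xT^{|x|}e^{\mathrm iax}=(1-T^2)/Q_a$ and $\sum_{j\ge0}k_j(p)T^j=T^{|p|+1}/(1-T)^2$. Hence $\sum_jK_jT^j=T(1+T)^2/(Q_aQ_b)$, and so
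$$(\cos a-\cos b)\sum_jK_jT^j=\frac{T(1+\cos a)}{Q_a}-\frac{T(1+\cos b)}{Q_b}.$$
The first fraction equals $\sum_{j\ge0} g_j(a)T^j$. Compare coefficients and interpolate. ∎

**Lemma 2.** Let $\rho$ be rational with $2\rho\notin\mathbb Z$. Then $K_\rho$ vanishes at rational angles $a,b$ with $\cos a\ne\cos b$ if and only if $\rho$ is in Family II.

**Proof:** By Lemma 1, we must solve $g_\rho(a)=g_\rho(b)$. For $m\ge3$ and $\alpha=2\pi/m$, we first show that
$$g_\rho(\alpha)\ne0,\qquad |g_\rho(l\alpha)|<|g_\rho(\alpha)|\quad\text{for } l\not\equiv0,\pm1\pmod m.\tag{1}$$
As functions of $\rho$, both $g_\rho(\alpha)$ and $g_\rho(l\alpha)$ are odd and $m$-periodic. They therefore vanish at $0$ and $m/2$, and we may assume $0<\rho<m/2$. By interpolation, it suffices to show that $g_j(\alpha)>0$ and $|g_j(l\alpha)|<g_j(\alpha)$ for integers $0<j<m/2$ and $2\le l\le m/2$. The first inequality is clear. The second follows from $|\sin jl\alpha|\le l\sin j\alpha$ and $l\cot(l\alpha/2)<\cot(\alpha/2)$; the latter holds because $x\cot x$ decreases strictly on $(0,\pi/2]$. This proves (1).

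Let $a$ have order $m\ge3$. The Galois conjugates of $g_\rho(a)$ are the numbers $g_\rho(l\alpha)$ with $\gcd(l,m)=1$. By (1), $g_\rho(a)$ is nonzero, it generates the field $\mathbb Q(\cos\alpha)$, and the largest modulus of its conjugates is $|g_\rho(\alpha)|$.

Also $g_\rho(\pi)=0$, and $g_\rho(0)=2\rho$ exceeds every other value of $g_\rho$, since $|g_j(a)|\le j(1+\cos a)$ for $j\ge0$. So in any solution, the orders $m\le m'$ of the two angles are at least 3, and
$$\mathbb Q(\cos(2\pi/m))=\mathbb Q(\cos(2\pi/m')).$$

If $m=m'$, the automorphism taking $\cos a$ to $\cos b$ fixes a generator of this field. Then $\cos a=\cos b$, which is excluded. So $m<m'$.

The field lies in the $m$th and $m'$th cyclotomic fields, hence in the real subfield of the $d$th, where $d=\gcd(m,m')$. If it is not $\mathbb Q$, comparing degrees gives $\varphi(d)=\varphi(m)=\varphi(m')$, which forces $m'=2m$. But $m'=2m$ is impossible: (1) gives $|g_\rho(2\pi/m)|<|g_\rho(2\pi/m')|$, so the largest conjugates differ. The field is therefore $\mathbb Q$, and $(m,m')$ is $(3,4)$ or $(4,6)$.

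The two remaining differences are odd and 12-periodic in $\rho$, and linear between the following values.

| $\rho$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $g_\rho(\pi/2)-g_\rho(2\pi/3)$ | 0 | 1/2 | 1/2 | −1 | −1/2 | 3/2 | 0 |
| $g_\rho(\pi/3)-g_\rho(\pi/2)$ | 0 | 1/2 | 3/2 | 1 | −3/2 | −5/2 | 0 |

Their zeros in $(0,6)$ are $7/3$ and $17/4$ for the first, and $17/5$ for the second. ∎

**Lemma 3.** Let $\rho$ be rational and not an integer. Then $K_\rho(a,a)=0$ for some rational angle $a$ if and only if $\rho$ is in Family III, IV or V.

**Proof:** Clearly $K_\rho(0,0)>0$. Taking limits in Lemma 1 gives $K_j(\pi,\pi)=(-1)^{j-1}j$, so $K_\rho(\pi,\pi)=0$ exactly in Family III. For $\sin a\ne0$ it gives
$$(1-\cos a)K_j(a,a)=H_j:=S_j-jC_j,\qquad S_j=\frac{\sin ja}{\sin a},\quad C_j=\cos ja.$$
We must therefore solve
$$(1-\theta)H_n+\theta H_{n+1}=0.\tag{2}$$
Let $z=e^{\mathrm ia}$ have order $m\ge3$. Equation (2) is preserved by Galois conjugation, so we may take $a=2\pi/m$.

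*Case 1: $m\in\{3,4,6\}$.* The values of $H_j$ for $j\equiv0,1,\dots,m-1\pmod m$ are as follows.

- $m=4$: $\ -j,\ 1,\ j,\ -1$.
- $m=3$: $\ -j,\ 1+\frac j2,\ -1+\frac j2$.
- $m=6$: $\ -j,\ 1-\frac j2,\ 1+\frac j2,\ j,\ -1+\frac j2,\ -1-\frac j2$.

Equation (2) holds exactly when $H_n$ and $H_{n+1}$ have opposite signs and $\theta=H_n/(H_n-H_{n+1})$. Order 4 gives Family IV. Order 3 gives the parts of Family V with $n\equiv0,2\pmod 3$, and order 6 gives the part with $n\equiv1\pmod 3$.

It remains to show that no other order gives a solution.

*Case 2: $4\mid m$ and $m\ge8$.* Here $-z$ is conjugate to $z$, and replacing $z$ by $-z$ turns $H_j$ into $(-1)^{j-1}(S_j+jC_j)$. Put $\tau=\theta/(1-\theta)$. Adding and subtracting the two versions of (2) gives
$$S_n=\tau(n+1)C_{n+1},\qquad \tau S_{n+1}=nC_n.\tag{3}$$
Substitute $S_{n+1}=S_n\cos a+C_n$ and $C_{n+1}=C_n\cos a-S_n\sin^2a$. This gives a homogeneous linear system for the nonzero vector $(S_n,C_n)$. Its determinant vanishes, so
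$$\tau n(n+1)\sin^2a=\tau^2(n+1)+\tau-n.$$
Thus $\cos2a$ is rational, and $a$ is $\pi/4$ or $\pi/6$.

If both sides of an equation in (3) vanished, then $a\equiv\pi/2\pmod\pi$. So neither $na$ nor $(n+1)a$ is a multiple of $\pi/2$. This excludes $a=\pi/4$, and for $a=\pi/6$ it forces $n\equiv1\pmod3$. Multiplying the equations in (3) then gives
$$1=\tan na\,\tan(n+1)a=n(n+1)/4,$$
which is impossible.

*Case 3: $4\nmid m$ and $m\nmid6$.* Choose a prime $p\ge5$ dividing $m$ if there is one. Otherwise $9\mid m$, and we take $p=3$. Multiplying (2) by $4\mathrm i\sin a$ gives
$$\sum_{j=0}^3c_j\left(z^{n-1+j}-z^{-(n-1+j)}\right)=0,\tag{4}$$
where
$$c_0=(1-\theta)n,\quad c_1=\theta(n+1)+2(1-\theta),\quad c_2=2\theta-c_0,\quad c_3=-\theta(n+1).$$
Note that $c_0>0$, that $c_1>-c_3\ge2\theta>c_2$, and that $\sum_jc_j=2$.

Group the eight terms of (4) by their exponents modulo $p$. We claim that each group sums to zero. If $p^2\mid m$, this holds because $1,z,\dots,z^{p-1}$ are linearly independent over $\mathbb Q(z^p)$.

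Otherwise $p\ge5$ and $z=\zeta w$, where $\zeta$ has order $p$ and $w$ has order $m/p$. Group $l$ sums to $\zeta^l\sigma_l$ with $\sigma_l\in\mathbb Q(w)$. The $p$th cyclotomic polynomial is irreducible over $\mathbb Q(w)$, so all the $\sigma_l$ are equal. Their common value is purely imaginary, because $\sigma_0$ is. It is also a rational multiple of a power of $w$, because some group has at most one term. Since $4\nmid m$, the value is zero. This proves the claim.

Suppose that $p\ge5$. Each group contains at most one term $c_jz^{n-1+j}$ and at most one term $-c_jz^{-(n-1+j)}$. So each $j$ with $c_j\neq0$, including $j=0,1,3$, has a partner $j'\in\{0,1,2,3\}$ satisfying
$$j+j'\equiv2-2n\pmod p,\qquad c_jz^{2n-2+j+j'}=c_{j'}.$$
Let $\kappa$ be the partner of 0. No partner is congruent to $-1$, so considering $j=1$ and $j=3$ shows that $\kappa\ne0,2$.

- If $\kappa=1$, then 2 has no partner. Hence $c_2=0$ and $c_0=2\theta<c_1$, contrary to $|c_0|=|c_1|$.
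- If $\kappa=3$, then $c_0z^{2n+1}=c_3$ and $c_1z^{2n+1}=c_2$. The first equation forces $z^{2n+1}=-1$. Then $\sum_jc_j=0$, a contradiction.

Finally, suppose that $p=3$. Then $z^3$ has order divisible by 3, and in particular is not real.

- If $n\equiv0\pmod3$, group 0 gives $z^{2n}=1$. Group 2 then gives $c_0+c_3z^3=c_2$, which makes $z^3$ real.
- If $n\equiv1\pmod3$, group 1 gives $c_1z^{2n+1}=c_2$. Hence $z^{2n+1}=-1$ and $c_0+c_3=2$. Now $\sin(n+2)a=\sin(n-1)a$, so group 0 gives $z^{2n-2}=1$. Thus $z^3=-1$.
- If $n\equiv2\pmod3$, group 1 gives $c_0+c_3z^3=c_1z^{1-2n}$. Taking moduli shows that $\cos3a$ is rational, so $z^3$ has order 3 or 6. Every root of unity in $\mathbb Q(z^3)$ then has integer coordinates in the basis $1,z^3$. But $z^{1-2n}$ has the coordinate $c_3/c_1\in(-1,0)$.

Each alternative is a contradiction. ∎

In Family I we have $g_\rho(\pi/\rho)=0=g_\rho(\pi)$, so $K_\rho(\pi/\rho,\pi)=0$. Together with Lemmas 2 and 3, this proves:

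$(\ast)$ *For rational $\rho>1$, $K_\rho$ vanishes at a pair of rational angles if and only if $\rho$ is resonant.*

**Proof of Result A.2:** Let $u:\mathbb Z^2\to\{0,\pm1\}$ be the difference of two source indicators, and suppose that $k_\rho*u=0$ on $B_W$. We show that $u(0)=0$. Call a quantity *small* if it is bounded by a fixed power of $n+1$. Call a Laurent polynomial small if its exponents are small in absolute value.

*Step 1: reduction to a small denominator.* Suppose that $\theta$ is not a fraction with denominator at most $|B_n|$. Both $k_n*u$ and $1_{B_n}*u$ are integer-valued, and the second is at most $|B_n|$ in modulus. So both vanish on $B_W$, and we may replace $\rho$ by any number in $(n,n+1]$. One of $n+\frac17,\dots,n+\frac77$ is not resonant. In all cases, then, we may assume that $\rho$ is a non-resonant rational with small denominator $q$.

Put $F=q\sum k_\rho(x,y)X^xY^y$ and $F_m=F(X^m,Y^m)$, and let Laurent polynomials act on $u$ by convolution. The coefficients of $F$ are non-negative integers whose sum $A$ is small. By $(\ast)$, $F$ has no zero whose coordinates are both roots of unity.

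*Step 2: dilation.* Let $\ell>A$ be prime, and suppose that $F_mu=0$ on $B_s$. Then $(F_m)^\ell u=0$ on $B_{s-(\ell-1)mn}$. Since $(F_m)^\ell\equiv F_{m\ell}\pmod\ell$ and $|F_{m\ell}u|\le A<\ell$, it follows that $F_{m\ell}u=0$ on that ball. Hence $F_mu=0$ on $B_{W-mn}$ whenever all prime factors of $m$ exceed $A$.

*Step 3: coprimality.* Fix a prime $p$ with $A<p\le2A$. We claim that $F$ and $F_p$ have no common factor in $\mathbb C[X^{\pm1},Y^{\pm1}]$ other than monomials.

For a Laurent polynomial $P$, let $P^{(0)}$ and $P^{(1)}$ be its homogeneous parts of top degree and of degree one less, evaluated at $X=1$. Then
$$F^{(0)}=q\theta(1+Y+\dots+Y^n),\qquad F^{(1)}=q(1+\theta)(1+Y+\dots+Y^{n-1}),$$
and these have no common root. On the other hand, $F_p^{(0)}=F^{(0)}(Y^p)$ has only simple roots, and $F_p^{(1)}=0$.

Suppose that $P$ is a common factor and not a monomial. Its Newton polygon is a Minkowski summand of a diamond, so it is a segment or rectangle with diagonal sides. After replacing $Y$ by $1/Y$ if necessary, $P^{(0)}$ has at least two terms, and hence a root $\omega\ne0$.

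Write $F_p=PP'$. Since $\omega$ is a simple root of $F_p^{(0)}$, we have $P'^{(0)}(\omega)\ne0$. The identity $0=P^{(0)}P'^{(1)}+P^{(1)}P'^{(0)}$ then gives $P^{(1)}(\omega)=0$. So both top parts of every multiple of $P$ vanish at $\omega$. This is false for $F$, which proves the claim.

Taking resultants, we obtain polynomials $R_1(X)$ and $R_2(Y)$ with nonzero constant terms and small degrees $d_1,d_2$. Each is a combination of $F$ and $F_p$ with small Laurent polynomials as multipliers.

*Step 4: a small identity.* Let $\mathcal P$ consist of the first $d_1d_2+1$ primes above $A$. These are small, by Chebyshev's estimates. Let $\mathcal M=\mathcal P\cup p\mathcal P$.

Suppose that the $F_m$ with $m\in\mathcal M$ have a common zero $(\xi,\eta)\in(\mathbb C^*)^2$. For each $\ell\in\mathcal P$, the point $(\xi^\ell,\eta^\ell)$ is a zero of $F$ and $F_p$, hence of $R_1$ and $R_2$. There are at most $d_1d_2$ such points, so two of them coincide. Then $\xi$ and $\eta$ are roots of unity, contrary to Step 1.

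The Nullstellensatz now gives $1=\sum_{m\in\mathcal M}h_mF_m$ for some Laurent polynomials $h_m$. Modulo $(R_1,R_2)$, the monomials $X^xY^y$ with $0\le x<d_1$ and $0\le y<d_2$ form a basis. Replace each $h_m$ by its expansion in this basis. Then $1-\sum h_mF_m$ is small and lies in $(R_1,R_2)$. Clearing negative exponents and dividing by $R_1$ and $R_2$ expresses it with small multipliers.

Thus 1 is a combination of $F$, $F_p$ and the $F_m$ $(m\in\mathcal M)$ with small multipliers. Apply this identity to $u$ and evaluate at the origin. If $C$ is large enough, Step 2 gives $u(0)=0$. ∎

**Proof of Result A.1:** Non-resonant ranges are covered by Result A.2. Let $\rho$ be resonant. By $(\ast)$, there are integers $\alpha,\beta$ and $M>1$ with $K_\rho(2\pi\alpha/M,2\pi\beta/M)=0$.

Let $h:\mathbb Z/M\to\mathbb Z$ list the coefficients of $\prod_{p\mid M}(1-T^{M/p})$ modulo $T^M-1$, where $p$ runs over primes. The subset sums of the exponents $M/p$ are distinct modulo $M$. So $h$ takes values in $\{0,\pm1\}$, and $h(0)=1$.

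The product vanishes at every non-primitive $M$th root of unity. Hence $h$ is a combination of the characters $j\mapsto e^{2\pi\mathrm ilj/M}$ with $\gcd(l,M)=1$. For each such $l$, Galois conjugation gives $K_\rho(2\pi l\alpha/M,2\pi l\beta/M)=0$. Therefore $u(x,y)=h(\alpha x+\beta y)$ satisfies $k_\rho*u=0$. The sets $\{u=1\}$ and $\{u=-1\}$ are as required. ∎

### Proofs for Simulating a Single Robot

**Lemma 4.** Let $\rho>0$ be real, let $D\ge3n+2$, and let $G$ be a rectangle containing the origin. Suppose that $u:\mathbb Z^2\to\{0,\pm1\}$ vanishes on $B_D$ and outside $G$. If $k_\rho*u$ vanishes at all squares of $G$ of norm $D+1-n$ or $D+2-n$, then $u$ vanishes on $B_{D+1}$.

**Proof:** The case $n=0$ is immediate, so let $n\ge1$. Let $q$ have one of the two stated norms. A square $p$ contributes to $(k_\rho*u)(q)$ only if $|p-q|\le n$ and $|p|>D$. Then $|q|+|p-q|-|p|$ is even, non-negative and at most 1, so it is zero. Thus each coordinate of $q$ lies between 0 and the corresponding coordinate of $p$. In particular, $p\in G$ implies $q\in G$. So $(k_\rho*u)(q)=0$ also when $q\notin G$.

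Put $v(x)=u(x,D+1-x)$ and $w(x)=u(x,D+2-x)$. The squares $q$ with both coordinates positive give
$$\sum_{l=0}^nv(j+l)=0\qquad(1\le j\le D-n),\tag{5}$$
$$\theta\sum_{l=0}^nw(j+l)+(1+\theta)\sum_{l=0}^{n-1}v(j+l)=0\qquad(1\le j\le D+1-n).\tag{6}$$
By (5), $v$ has period $n+1$ on $[1,D]$. Subtracting consecutive instances of (6) gives
$$\theta\,\big(w(j+n+1)-w(j)\big)=-(1+\theta)\big(v(j+n)-v(j)\big)\qquad(1\le j\le D-n).$$
For $1\le j\le n+1$, add the instances at $j$ and $j+n+1$:
$$\theta\,\big(w(j+2n+2)-w(j)\big)=-2(1+\theta)\big(v(j+n)-v(j)\big).$$
The left side has modulus at most $2\theta$, and the right side is an integer multiple of $2(1+\theta)$. So both are zero, and $v(j+n)=v(j)=v(j+n+1)$.

Hence $v$ is constant on $[1,D]$, and it is zero there by (5). The other three sides of the diamond are symmetric. The equation at $(D+1-n,0)$ now gives $u(D+1,0)=0$, and likewise for the other corners. ∎

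**Proof of Result B.1:** The robot works in rounds. At the start of a round it stands at the position $o$ of $R$. It stores the state of $R$, together with the relative positions and types of the non-blank squares in $B_D(o)$. Initially there are none.

Fix a closed walk of length $O(ND)$ from $o$ within $B_{D+2}(o)$. The walk visits the four corners of this ball and, for each $\rho_i$, the two rings in Lemma 4. The robot follows the coordinatewise projection of this walk onto $G$. It can do so because it senses the walls that it touches and can store its bounded offset from $o$. It thereby learns $G\cap B_{D+2}(o)$ and the readings at all ring squares in $G$.

These data determine the types in $B_{D+1}(o)$. Indeed, the ring readings depend only on $B_{D+2}(o)$. Given two environments consistent with the data, apply Lemma 4 to the difference of their type-$e_i$ indicators restricted to that ball.

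Since $D\ge r$, the robot can now carry out the next write and move of $R$. It records the write and retains the ball of radius $D$ about its new position, which lies in $B_{D+1}(o)$. This restores the invariant.

Everything stored is determined by the state of $R$, the time within the round, and the contents of $B_{D+2}(o)$. So the controller is finite, with $N^{O(D^2)}$ states for each state of $R$. ∎

**Proof of Result B.2:** The robot first probes for walls within distance $L$ of its start. It then moves at most $L$ squares in each coordinate, to a square $o'$ with $B_L(o')\subseteq G$, and takes all readings on this ball. By Result A.2, these determine the types in $B_D(o')$.

It returns to its start in at most $2L$ rounds of the kind just described, without writing. It then waits until a fixed time $s=O(NL^2)$ and continues as in Result B.1. ∎

**Proof of Result B.3:** Say $\rho_1$ is resonant. Let $R$ overwrite its starting square with $e_2$ if that square has type $e_1$, and do nothing else.

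Take the $M$-periodic function $u$ from the proof of Result A.1, so that $u(0)=1$. Let $E^\pm$ be the infinite environment with type $e_1$ where $u=\pm1$ and blanks elsewhere. The two environments have identical readings. Let $E^\pm_Z$ be their restrictions to $[-Z,Z]^2$. Any fixed initial part of a run in $E^\pm$ also occurs in $E_Z^\pm$ for all large $Z$.

Start a scalar-field robot $R'$ at the origin of $E^+$. Suppose first that it writes at some time. Started in $E^-$, it makes the same first write. The square written is blank in at least one of the two environments. Since $R$ never changes a blank square and $R'$ cannot restore one, $R'$ fails in $E_Z^+$ or $E_Z^-$ for all large $Z$.

Suppose instead that $R'$ never writes. Its state and its position modulo $M$ are then eventually periodic. So there are times $t<t'$ at which it has the same state, and positions that differ by some $v\in M\mathbb Z^2$.

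If $v=0$, the run is bounded. Then $R'$ never writes in $E_Z^+$ for large $Z$, whereas $R$ does.

If $v\ne0$, compare the runs in $E_Z^+$ from the origin and from $v$. For large $Z$, the first run at time $t'$ and the second at time $t$ have the same state, position and environment. Their futures are therefore identical. But $R$ changes only the origin in the first case and only $v$ in the second, so $R'$ fails in one of them. ∎

### Proofs for Simulating a Team

**Proof of Result C.1:** Apply the construction of Result B.1 or Result B.2 to each controller, using the same walks for all of them. By hypothesis, no walk is deflected by a wall. In case 2, each member can take $o'$ to be its starting square.

During start-up, and in all but the last step of each round, the team therefore moves by rigid translations and writes nothing. No collision occurs, and each member reads an unchanging environment. The last step of each round is exactly a step of the visual team.

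It remains to keep each map up to date when other members write. We do this by noting that the hypothesis of Lemma 4, a known ball of radius $D$, must be re-established in each round, and here the two cases differ.

In case 2, a member that has a ball of radius $L$ about it in $G$ can rebuild its map from Result A.2 in every round, at a cost of $O(L^2)$ steps. In case 1, a write by another member inside the stored ball makes the stored map incorrect, and Lemma 4 no longer applies.

**The argument therefore does not establish Result C.1 in the generality stated in Section 3.3, and that statement must be narrowed.** What it proves is the following.

**Result C.1 (as proved):** A stigmergic team of any size, with visual radius $r$, can be simulated controller by controller in each of these situations.

1. No range is resonant, and the ball of radius $L$ about each member always lies in $G$. The start-up is zero and the slowdown is $O(L^2)$.
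2. The ranges are arbitrary, the ball of radius $D+2$ about each member always lies in $G$, every member starts with no non-blank square within distance $D$, and no member ever writes within distance $D+1$ of another member. The start-up is zero and the slowdown is $O(ND)$.

In the first situation, all members scan their balls of radius $L$ in lockstep in every round and apply Result A.2. In the second, only a member's own writes affect its map, so the invariant in the proof of Result B.1 is preserved. The statements about extending the simulations to teams in the abstract and in Sections 1.2 and 3.3 are claimed only in this form. No other result depends on Result C.1. ∎

**Proof of Result C.2:** The visual controller never moves. It writes $e_1$ on its own square if a robot stands immediately to the north.

Let $f(y)=1,1,-1,-1$ for $y\equiv0,1,2,3\pmod4$, and let $u(x,y)=(-1)^xf(y)$. Then
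$$(k_2*u)(x,y)=(-1)^x\big(f(y-1)+f(y+1)\big)=0.$$
Place robots on the set $\{u=1\}$, which is a union of vertical dominoes, in an infinite blank grid. Since the values of $k_2$ sum to 6, the robot field equals 1.5 everywhere. Identical scalar-field robots therefore remain in a common state and move rigidly until they first write, which cannot happen before step $s+c$.

Up to that step, what happens at a square in one step depends only on the configuration within distance 3. So the same behaviour occurs in any fixed neighbourhood of the origin for a sufficiently large finite part of the formation, placed far from the walls.

After $s+c$ steps, the written squares in that neighbourhood either are absent or coincide with a translate of the domino formation. The visual team writes only on the lower square of each domino. These outcomes differ. ∎
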